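# Learning Near-Optimal Tree Models under Beam Search with Coarse-to-Fine Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree models retrieve a few targets from a very large set by running beam search over node-wise scorers. Their optimality theory lets every scorer read the whole observation, in which case a node should be scored by its best leaf. In the architecture on which that theory was tested, however, upper levels read only a coarse version of the observation. We determine what training can achieve in this setting. First, every rule that scores a node from its own subtree can fail with a beam proportional to the number of targets, although a beam of size two is perfect. Second, we give a training algorithm that competes with the best model of beam size $k$ on every distribution. On a tree of height $H$, it loses at most $\delta\le 1/H$ in recall, using beam size $O(k\log^2(1/\delta))$ and returning the same number of targets. For fixed $\delta$, it evaluates logarithmically many nodes per training instance. Third, the exponent $2$ is optimal: no polynomial-time training algorithm achieves beam size $k\log^{2-\gamma}(1/\delta)$ for any $\gamma>0$, unless NP has randomized quasi-polynomial-time algorithms.

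## 1. Introduction

Large retrieval and recommendation systems cannot score every target for every request. Tree-based deep models (TDMs) (Zhu et al., 2018; 2019) and probabilistic label trees (PLTs) (Jasinska et al., 2016; Wydmuch et al., 2018) place the targets at the leaves of a tree and keep $k$ nodes per level. Training should make this search as accurate as possible.

Zhuo et al. (2020) formalized this goal as Bayes optimality under beam search. They proved that it is attained by scoring each node with the largest relevance probability among its leaves, and they designed pseudo targets to estimate that score. The score is a function of the entire observation. Given it, the search never has to hedge, and a beam larger than the output size is useless.

Their real-data experiments use a different kind of scorer. Following Zhu et al. (2019), the scorer at level $h$ sees each item in the user's history only through its ancestor at level $h$. In general, no function of this input equals the optimal score, however large the network. Which leaves are best becomes clear only during the descent, so the beam must keep alternatives open. Existing theory does not say how well such a model can be trained.

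We answer this question by measuring how much wider a trained model's beam must be to match the best model with beam size $k$. Suppose we may lose a fraction $\epsilon$ of the optimal recall, plus an additive $\delta$. We prove that widening the beam by a factor

$$O\big(\log(1/\delta)\,\log(H/\epsilon)\big)$$

suffices, and that a factor $\log^{1-\gamma}(1/\delta)\log(1/\epsilon)$ does not suffice for any efficient algorithm, under the complexity assumption above. The upper bound holds for every tree, distribution and output size, and has counterparts for precision and F-measure. The lower bound holds even when the distribution is known and a model with zero regret exists. In contrast, existing pseudo targets can require a beam that covers a constant fraction of the tree.

## 2. Related Work

**Tree Models:** The closest work is Zhuo et al. (2020). Liu et al. (2024) extend its analysis to level-wise softmax losses with rectified labels and add generalization bounds. Both optimality results require scorers that can order nodes by their best leaves. Our benchmark is the best model that the scorers' inputs permit. It coincides with theirs when every level sees the whole observation.

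**Beam Search in Training:** Updating a model on its own search goes back at least to Collins and Roark (2004); see also Wiseman and Rush (2016). Ross et al. (2011) reduce such training to online learning, and Negrinho et al. (2018) obtain no-regret guarantees for beam-aware surrogate losses. Chen et al. (2027) concentrate training on the weakest prefix of a target. We also use online learning and weakest ancestors. Our guarantee compares retrieval performance itself with that of the best beam search.

**Group Steiner Trees:** Our main tools come from network design. Top-down randomized rounding, with weights rounded to powers of two, is due to Garg et al. (2000). Subtree capacity constraints and the separate treatment of large weights appear in work on covering Steiner trees (Konjevod et al., 2002; Gupta and Srinivasan, 2006). Guo et al. (2020) use exponential moments to analyze related roundings, and our second family of constraints is modeled on knapsack-cover inequalities (Carr et al., 2000). The lower bound uses the hardness theorem of Halperin and Krauthgamer (2003). These works choose one subtree offline. A beam is chosen while information arrives, obeys a hard limit at every level, and must be learned without visiting most nodes. Our contribution is to connect the two problems in both directions, with nearly matching losses.

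## 3. Preliminaries

### 3.1 Problem Definition

An instance is a pair $(\mathbf x,\mathbf y)$, where $\mathbf y\in\{0,1\}^M$ indicates the relevant targets $\mathcal I_{\mathbf x}$. Instances are i.i.d., and $\eta_j(\mathbf x)=p(y_j=1\mid\mathbf x)$. A model returns a set $\hat{\mathcal I}$ of at most $m$ targets.

Fix gains $r_j(\mathbf y)\ge0$ that vanish when $y_j=0$ and satisfy $\sum_jr_j\le1$. The *utility* of a model is $\mathbb E\sum_{j\in\hat{\mathcal I}}r_j$. This covers the usual metrics:

- $r_j=y_j/|\mathcal I_{\mathbf x}|$ gives Recall@$m$.
- $r_j=y_j/(m+|\mathcal I_{\mathbf x}|)$ gives half of F-measure@$m$.
- $r_j=y_j/s$ gives $m/s$ times Precision@$m$, where $s$ is an upper bound on $|\mathcal I_{\mathbf x}|$.

Write $\mu_j(\mathbf x)=\mathbb E[r_j\mid\mathbf x]$. For a vector $v$ and a set $S$, write $v(S)=\sum_{i\in S}v_i$.

### 3.2 Level-wise Tree Models

The tree has root $o$, at most $b\ge2$ children per node, and all its leaves at level $H$. We identify leaves with targets. Let $\mathcal N_h$ be the nodes at level $h$. A node $n$ has parent $\rho(n)$, children $\mathcal C(n)$, level-$h$ descendants $\mathcal N_h(n)$ and leaves $\mathcal L(n)$. A node counts as its own descendant, and $\mathrm{Path}(n)$ includes both $o$ and $n$.

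Level $h$ has an input $\mathbf x_h$, where $\mathbf x_H=\mathbf x$ and each $\mathbf x_h$ is a function of $\mathbf x_{h+1}$. The representation of Zhu et al. (2019) is an example. A *level-wise model* is any measurable scorer $g(\mathbf x_h,n)$, $n\in\mathcal N_h$.

For beam size $k\ge m$, put $k_h=k$ for $h<H$ and $k_H=m$. Starting from $\mathcal B_0=\{o\}$, the beam $\mathcal B_h$ consists of the $k_h$ highest-scoring children of $\mathcal B_{h-1}$, or all of them if there are fewer. Ties are broken by a fixed order on nodes, and the output is $\mathcal B_H$. We denote the utility by $U_k(g)$ and put

$$U_k^*=\sup_gU_k(g).$$

This bounds the utility of every network built on these inputs. When we change the beam size, $m$ stays fixed.

The *beam indicator* of $g$ is $e_n=\mathbb I(n\in\mathcal B_h)$ for $n\in\mathcal N_h$. It is a function of $\mathbf x_h$, and

$$e_o=1,\qquad e_n\le e_{\rho(n)},\qquad e(\mathcal N_h)\le k_h.\tag{1}$$

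## 4. Main Contributions

We proceed in three steps: (1) we show that existing pseudo targets fail for level-wise models; (2) we define optimality up to widening and bound from below the widening that efficient training needs; (3) we give an algorithm that nearly attains this bound. Proofs are in the supplementary material.

### 4.1 Understanding the Failure of Existing Pseudo Targets

TDMs estimate the probability that a subtree contains a relevant target. Regression on the optimal pseudo target of Zhuo et al. (2020) gives $\mathbb E[\max_{j\in\mathcal L(n)}\eta_j(\mathbf x)\mid\mathbf x_h]$. Both scores have the following form.

**Definition 1 (Subtree-Local Rule).** A rule that assigns a scorer to each distribution is *subtree-local* if the score of $n\in\mathcal N_h$ is determined by $n$, $\mathbf x_h$, and the conditional law of $(\mathbf x,(y_j)_{j\in\mathcal L(n)})$ given $\mathbf x_h$.

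**Proposition 1 (Local Rules Need Linear Beams).** *Fix a subtree-local rule, $k\ge2$, and a power of two $K\ge k$. On the complete binary tree with $M=4K$ targets, there are a distribution and level-wise inputs for which some model with beam size $k$ has Precision@1 equal to $1$, while the rule has Precision@1 at most $1/k$ with beam size $K$.*

The construction also applies to exactly trained PLTs and to exact fixed points of Algorithm 1 of Zhuo et al. (2020). A local score cannot tell whether the nodes in a beam succeed on the same requests or on different ones. This kind of redundancy is familiar from flat retrieval (Chen and Karger, 2006).

Combining a few complementary greedy searches does not solve the problem either. Let one target be uniform in a binary tree, let $\mathbf x_h$ reveal its ancestor at level $h-1$ for $h<H$, and let $\mathbf x_H$ reveal the target. A beam of size two always finds it. Any greedy search finds it with probability at most $2/M$.

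### 4.2 Optimality up to Widening

**Definition 2 (Optimality up to Widening).** A training algorithm is *$(\epsilon,\delta)$-optimal with widening $W$* if, given $k$ and $m$, it returns a level-wise model $\hat g$ and a beam size $K\le Wk$ such that

$$\mathbb E\,U_K(\hat g)\ge(1-\epsilon)U_k^*-\delta.$$

The expectation is over the training data and all random choices.

Widening $H/\delta$ is elementary. Score $n$ by $\mathbb E[r(\mathcal L(n))\mid\mathbf x_h]$. These scores sum to at most one on each level, so a pruned node has score at most $1/K$. Each level therefore discards at most $k/K$ of the utility of any model with beam size $k$. We will reduce this widening to a product of two logarithms. The next result shows that one cannot go much further.

**Theorem 1 (Necessary Widening).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$. Fix $\gamma\in(0,1)$ and an efficiently computable $\epsilon=\epsilon(\delta)\in[\delta,1/16]$. No randomized algorithm is $(\epsilon,\delta)$-optimal with widening*

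$$W=\log^{1-\gamma}(1/\delta)\,\log(1/\epsilon)$$

*for all small $\delta$, if training and scoring take time polynomial in $M$, $1/\delta$ and the size of an explicitly given finite distribution. This holds for $m=1$ on complete binary trees with $H=O(\log^2(1/\delta))$, even if some level-wise model with beam size $k$ is promised to have Precision@1 equal to $1$.*

Here $k$ is part of the input. The hard instances can be written in the representation of Zhu et al. (2019). A variant with one relevant target per instance gives the same bound for recall and F-measure. In particular, no loss, pseudo target or sampling scheme makes efficient training near-optimal with constant widening.

### 4.3 Learning Near-Optimal Tree Models

Fix $\epsilon,\delta\in(0,1/2]$. We learn a real-valued function $u(\mathbf x_h,n)$ that plays the role of a fractional beam indicator. For a fixed observation, write its values as $u_n$, with $u_o=1$. Let $\beta(n)$ be a node minimizing $u$ on $\mathrm{Path}(n)$, and define

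$$w_n=u_{\beta(n)}\,\mathbb I(u_{\beta(n)}\ge\delta).$$

Thus $w_n\in[0,1]$, and $w$ is nonincreasing along paths. Call $n$ *active* if $w_n>0$. An active leaf is *heavy* if $w_j>1/2$ and *light* otherwise. Let $\mathcal J$ be the set of light leaves. For an integer $q\ge1$, define

$$\phi_q(j)=w_j\mathbb I(j\in\mathcal J)\ \text{ at leaves},\qquad \phi_q(n)=\min\Big\{qw_n,\sum_{n'\in\mathcal C(n)}\phi_q(n')\Big\}\ \text{ elsewhere}.$$

**Definition 3 (Admissibility).** The vector $u$ is *admissible* if

$$w(\mathcal N_h(n))\le k_hw_n+\delta\tag{2}$$

for every level $h$ and every node $n$ above it, and

$$w(F)+w(\mathcal J)\le|F|+\phi_{m-|F|}(o)+\delta\tag{3}$$

for every set $F$ of fewer than $m$ heavy leaves.

Eq. (2) says that a node kept with weight $w_n$ supports only that fraction of a beam below it. Eq. (3) imposes the same limit on the output positions left after $F$ is returned.

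**Testing.** Round each positive $w_n$ up to a power of two, denoted $\bar w_n$, and let $\bar w_n=0$ at inactive nodes. Put

$$d=1+\min\{H,\lfloor\log_2(1/\delta)\rfloor\},\quad\lambda=\lceil4\ln(4H/\epsilon)\rceil,\quad T=d\lambda,\quad K=16kT.\tag{4}$$

Place $T$ tokens at the root. Copy each token at $\rho(n)$ to $n$ with probability $\bar w_n/\bar w_{\rho(n)}$, independently across tokens and nodes. *Token search* is beam search of size $K$ in which internal nodes are scored by their number of tokens and leaves are scored by $\mu_j$.

For fixed random bits, this is a level-wise model. As in a PLT, a node's score is computed from values stored at its parent and one new scorer evaluation.

**Proposition 2 (Rounding).** *For every admissible $u$ and every $\mu\in[0,1]^M$, token search satisfies*

$$\mathbb E\,\mu(\hat{\mathcal I})\ge(1-\epsilon)\sum_j\mu_jw_j-\delta.$$

**Training.** Each instance produces an affine function $\Lambda$ of a vector $v$ with $v_o=1$. Expand the active nodes from the root, checking Eq. (2) after each level and then checking Eq. (3). Stop at the first violation. There are three cases.

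*Case 1: Eq. (2) fails for $(n,h)$.* Let $Q$ be the active nodes in $\mathcal N_h(n)$, and set

$$\Lambda(v)=1+\delta^{-1}\big(k_hv_{\beta(n)}-v(Q)\big).\tag{5}$$

*Case 2: Eq. (3) fails for $F$.* Let $q=m-|F|$. Unrolling the minima in $\phi_q(o)$ gives a set $\mathcal A$ of active nodes with disjoint subtrees such that $\phi_q(o)=qw(\mathcal A)+w(\mathcal J\setminus Q)$, where $Q$ is the set of light leaves below $\mathcal A$. Set

$$\Lambda(v)=1+\delta^{-1}\Big(|F|+q\sum_{n\in\mathcal A}v_{\beta(n)}-v(F\cup Q)\Big).\tag{6}$$

*Case 3: $u$ is admissible.* Set

$$\Lambda(v)=\sum_{j\in\mathcal I_{\mathbf x}}r_jv_{\beta(j)}.\tag{7}$$

The pseudo target of a non-root node $n$ is the coefficient $c_n$ of $v_n$ in $\Lambda$. A violation raises the weakest ancestor of an overloaded subtree and lowers nodes inside it. Otherwise, each relevant target credits its weakest ancestor. Switching between constraints and an objective in this way follows Polyak (1967). The pseudo targets are not subtree-local, since the case depends on the whole fractional beam.

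**Proposition 3 (Pseudo Targets).** *Let $G=3bk/\delta^2$. For every $u$, every $\mathbf y$ and every binary $e$ satisfying Eq. (1),*

$$\Lambda(e)\ge\sum_jr_je_j,\qquad\Lambda(u)\le\mathbb I(u\text{ admissible})\sum_jr_jw_j+\delta,\qquad\sum_n|c_n|\le G.$$

So $\Lambda$ never undervalues a beam of size $k$, while token search nearly achieves its expected value at $u$. This reduces training to online linear optimization. Algorithm 1 treats scorers $u_\theta(\mathbf x_h,n)=\langle\theta,\mathbf f(\mathbf x_h,n)\rangle$ in a Hilbert space, with $\|\mathbf f\|\le1$.

> **Algorithm 1: Learning Level-wise Tree Models under Beam Search**
>
> **Input:** $k$, $m$, $\epsilon$, $\delta$, a norm bound $R$ and a number of rounds $N$.
>
> 1. Set $\theta_1=0$.
> 2. For $t=1,\dots,N$, draw an instance, compute the pseudo targets $c_n$ for $u_{\theta_t}$, and set $\theta_{t+1}=\theta_t+\frac{R}{G\sqrt N}\sum_h\sum_{n\in\mathcal N_h}c_n\mathbf f(\mathbf x_h,n)$.
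> 3. Choose $t$ uniformly from $\{1,\dots,N\}$ and use token search with $u_{\theta_t}$.
> 4. On fresh instances, fit a leaf scorer $\hat\mu_j$ to $r_j$ by least squares, and use it in place of $\mu_j$.

We state the guarantee for an arbitrary online learner. Let $u^t$ be its level-wise function before the $t$-th instance, and let $\Lambda_t$ be the resulting affine function. For a model $g$ with beam indicator $e$, define the average regret

$$\Delta(g)=\max\Big\{0,\ \frac1N\,\mathbb E\sum_{t=1}^N\big(\Lambda_t(e)-\Lambda_t(u^t)\big)\Big\},$$

where $e$ and $u^t$ are evaluated on the $t$-th instance.

**Theorem 2 (Sufficient Widening).** *For every tree, distribution, sequence of level-wise inputs and level-wise model $g$, token search with a uniformly chosen iterate has beam size $K=O(k\log(1/\delta)\log(H/\epsilon))$ and satisfies*

$$\mathbb E\,U_K\ge(1-\epsilon)U_k(g)-2\delta-\Delta(g).\tag{8}$$

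*Using $\hat\mu$ in place of $\mu$ loses at most $\big(2m\,\mathbb E\sum_j(\hat\mu_j-\mu_j)^2\big)^{1/2}$ more, where the sum is over the leaves that the search scores. Moreover:*

*(a) Linear and kernel scorers. For every $\|\theta^*\|\le R$, Algorithm 1 has*

$$\Delta(g)\le RG/\sqrt N+G\,\mathbb E\max_{n\ne o}|u_{\theta^*}(\mathbf x_h,n)-e_n|.$$

*(b) Finite observation spaces. If $\mathbf x$ ranges over a finite set $\mathcal X$, Algorithm 1 with table scorers and $N=\lceil kH|\mathcal X|G^2/\delta^2\rceil$ is $(\epsilon,4\delta)$-optimal with widening $16d\lambda$. It runs in polynomial time and needs no assumption on the distribution.*

*(c) Arbitrary observation spaces. Put $R=\sqrt{kH}$ and $N=\lceil(4RG/\delta)^2\rceil$. Suppose that in each round a regression of the pseudo targets on $(\mathbf x_h,n)$ returns $\hat c^t$ with*

$$\mathbb E\sum_{n\ne o}\big(\hat c^t(\mathbf x_h,n)-\mathbb E[c_n\mid\mathbf x_h]\big)^2\le\frac{\delta^2}{16R^2N}.$$

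*Then $u^1=0$ and $u^{t+1}=u^t+\frac{R}{2G\sqrt N}\hat c^t$ give $\Delta(g)\le\delta$ for every $g$.*

Part (b) applies to the setting of Theorem 1. For $\epsilon=\delta\le1/H$, the two theorems show that widening $O(\log^2(1/\delta))$ is achievable and that the exponent $2$ cannot be reduced. For constant $\epsilon$ and $H$ polylogarithmic in $1/\delta$, the optimal exponent is $1$.

For Precision@$m$ with at most $s$ relevant targets, widening $O(\log(s/\epsilon)\log(H/\epsilon))$ brings the regret within $\epsilon$ of the best possible with beam size $k$. On the instances of Proposition 1, this is $O(\log M\log\log M)$ for fixed $\epsilon$, whereas the local rule still fails at widening $M/(4k)$.

Computing the pseudo targets takes $O(Hbk/\delta+H|\mathcal I_{\mathbf x}|)$ scorer evaluations per instance, and testing takes $O(HbK)$. The same training run also gives a guarantee for beams narrower than the one in Eq. (4).

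**Proposition 4 (Small Widening).** *For a uniformly chosen iterate, score internal nodes by $w_n$ and leaves by $\mu_j$. For every $K\ge k$ and every level-wise model $g$,*

$$1-\mathbb E\,U_K\le\frac{K+1}{K+1-k-\delta}\big(1-U_k(g)+\delta+\Delta(g)\big)+\delta.$$

With $K=2k$, the missed recall is thus at most twice the optimum, up to the error terms, whatever the height of the tree.

## 5. Conclusions and Future Work

When upper levels see coarse inputs, scoring a node by its best leaf can be far from optimal, and exact optimality is computationally out of reach. A polylogarithmically wider beam restores near-optimality. We have determined the exponent of this widening and given a training algorithm that attains it.

The results are theoretical, and the constants in Eq. (4) are not optimized. We do not know whether the $\log H$ term is necessary. Limits on the scorers other than their inputs enter only through $\Delta(g)$ and the leaf regression error. Bounding these terms for deep networks, and learning the tree together with its inputs, remain open.

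---

# Supplementary Material

Sec. A.1 and Sec. A.2 prove the lower bounds. Sec. A.3 to Sec. A.6 prove the upper bounds, and Sec. A.7 derives the computational complexity.

## A. Detailed Derivations

### A.1 Proof of Proposition 1

Let $\mathbf x$ be uniform on $\{1,\dots,k\}$, and let $\mathbf x_h$ be constant for $h<H$. We will give each of the $2K$ nodes at level $H-1$ a type in $\{1,\dots,k\}$. Both children of a node are relevant if its type equals $\mathbf x$, and neither is relevant otherwise.

By locality, the score of such a node depends only on the node and its type. Order all node–type pairs by score, breaking ties between different nodes as the search does. Repeat the following $k-1$ times: among pairs whose node and type are both unused, choose the lowest, and assign that type to that node. Give the one remaining type to all other nodes.

Each of these other $2K-k+1>K$ nodes outranks each chosen node, because its pair was available at every step. Level $H-2$ has $K$ nodes, so a beam of size $K$ scores all of level $H-1$ and keeps only the remaining type. Its precision is at most $1/k$. A beam of size $k$ that follows one node of each type has precision $1$.

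On these instances, the pseudo targets $z_n$, $z_n^*$ and $\hat z_n$ of Zhuo et al. (2020) all equal $\mathbb I(\text{type of }n=\mathbf x)$ at level $H-1$. The product of exact PLT estimates is the mean of the same variable, so the argument covers these methods. It also works for nonuniform $\mathbf x$, with $1/k$ replaced by the largest probability. The failure is therefore not caused by ties. ∎

### A.2 Proof of Theorem 1

**The hard problem.** A group Steiner instance of size $s$ consists of a rooted tree with positive edge costs and at most $s$ vertex sets $\Gamma_i$, called groups. The task is to find a cheapest rooted subtree meeting every group. For every $\gamma'>0$, Halperin and Krauthgamer (2003) give a randomized quasi-polynomial-time reduction from NP to approximating this problem within $\log^{2-\gamma'}s$. Their result holds on hierarchically well-separated trees. In such a tree, all leaves have the same depth $D$, and the cost of an edge depends only on its depth and decreases geometrically with it.

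At the cost of a constant factor, we may assume that groups consist of leaves and that $D=O(\log s)$. For the first assumption, replace an internal group vertex by the leaves below it. Extending a solution from that vertex to a leaf costs a constant times its parent edge. For the second, cut the tree at depth $O(\log s)$ and move group members to their ancestors. All deeper edges together cost less than one top edge and can be added afterwards.

Fix an optimal solution, of cost $\mathrm{OPT}$. Let $2^{t_l}$ be its number of vertices at depth $l$, rounded up to a power of two. All its leaves have depth $D$, so $t_1\le\dots\le t_D\le a:=\lceil\log_2s\rceil$. We try all of the at most $(a+1)^D$ such sequences and analyze the correct one.

**The retrieval instance.** Put $k=2^{t_D}$ and $m=1$. Give the children of each vertex distinct codes of $a$ bits, and encode a vertex by the codes along its path. Take the complete binary tree of height $H=t_D+Da+1$. For $\sigma\in\{0,1\}^{t_D}$ and a vertex $v$, let $(\sigma,v)$ be the node spelled by $\sigma$ followed by the encoding of $v$. The tree thus contains $k$ copies of the Steiner instance. *Block $l$* consists of levels $t_D+(l-1)a+1,\dots,t_D+la$.

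The observation is a uniform pair $\mathbf x=(\sigma,i)$ of a copy and a group. The relevant targets are the left children of the nodes $(\sigma,v)$ with $v\in\Gamma_i$, and $r_j=y_j/s$. The inputs are as follows:

- Levels up to $t_D$ see nothing.
- Levels in block $l$ see the first $t_l$ bits of $\sigma$.
- Level $H$ sees $(\sigma,i)$.

The instance has size $2^{O(\log^2s)}$. Call $(\sigma,i)$ *served* by a model if its output on this observation is relevant.

**Beam size $k$ serves every pair.** The first $t_D$ levels fit in the beam. In block $l$, give score $1$ to the prefixes of those $(\sigma',v)$ for which $\sigma'$ agrees with the observed bits and $v$ is a depth-$l$ vertex of the optimal solution. Give other nodes score $0$.

Each level has at most $2^{t_D-t_l}2^{t_l}=k$ nodes of score $1$. Their parents have score $1$ or lie at level $t_D$, so all are kept. Scoring leaves by $\eta_j$ then serves every pair. Hence $U_k^*=1/s$.

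**A model gives a cheap subtree.** Take $\delta=s^{-2}$ and run the supposed algorithm. In expectation, its model leaves at most a fraction $\epsilon+1/s$ of the pairs unserved.

Let $\Sigma(\sigma)$ consist of the root and the vertices $v$ for which $(\sigma,v)$ is in the beam on observation $(\sigma,i)$. This is a rooted subtree. It does not depend on $i$, and it meets $\Gamma_i$ whenever $(\sigma,i)$ is served.

Given the model and the first $t_l$ bits of $\sigma$, the beam at the end of block $l$ is fixed, while $\sigma$ is uniform among $2^{t_D-t_l}$ copies. The expected number of depth-$l$ vertices of $\Sigma(\sigma)$ is therefore at most

$$K2^{t_l-t_D}\le W2^{t_l}.$$

Since costs depend only on depth, the expected cost of $\Sigma(\sigma)$ is at most $2W\cdot\mathrm{OPT}$.

Apply Markov's inequality twice. With probability at least $1/2$, the subtree costs at most $8W\cdot\mathrm{OPT}$ and the fraction of groups it misses is at most

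$$4(\epsilon+1/s)\le8\max\{\epsilon,1/s\}\le\epsilon^{1/4}.$$

The last step uses $s^{-2}\le\epsilon\le1/16$ and $s\ge64$.

**Covering all groups.** Run $s$ independent trials for each sequence $(t_l)$. Keep the cheapest subtree that misses at most a fraction $\epsilon^{1/4}$ of the groups. Repeat on the missed groups with the same $s$, noting that the fixed optimal solution still covers them. No group remains after at most

$$1+\frac{4\log s}{\log(1/\epsilon)}\le\frac{6\log s}{\log(1/\epsilon)}$$

rounds. With high probability, the union of the subtrees costs at most

$$\frac{48W\log s}{\log(1/\epsilon)}\,\mathrm{OPT}=O(\log^{2-\gamma}s)\,\mathrm{OPT}.$$

The procedure takes quasi-polynomial time. Taking $\gamma'=\gamma/2$ contradicts the complexity assumption. ∎

**The two variants.** To use the representation of Zhu et al. (2019), take a history of $O(\log s)$ targets whose $h$-th path digits spell the bits first revealed at level $h$, padded with zeros. Their level-$h$ ancestors carry exactly the information in $\mathbf x_h$.

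To have one relevant target, draw $i$ with probability proportional to $|\Gamma_i|$ and keep one uniformly chosen target from the relevant set. Use $r_j=y_j$, so that precision, recall and F-measure coincide. Then $U_k^*\ge1/s$, and $U_K/U_k^*$ is the fraction of pairs on which the output lies in the original relevant set. The rest of the proof is unchanged.

### A.3 Proof of Proposition 2

Generate the tokens on the entire tree, ignoring pruning. Let $Z_1,\dots,Z_T$ be the sets of nodes reached by the individual tokens. They are independent copies of a set $Z$ with $\Pr(n\in Z)=\bar w_n$. Let $S$ be the set of leaves reached by at least one token.

**Lemma 1.** *Let $a\ge0$ be supported on the active nodes of level $h$. Suppose that $a(\mathcal N_h(n))\le\kappa\bar w_n$ for every active $n$ at or above that level. Put $Y=\sum_{n\in Z\cap\mathcal N_h}a_n/\bar w_n$. For any $i\ge1$ active nodes $n_1,\dots,n_i$,*

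$$\mathbb E[Y\mid n_1,\dots,n_i\in Z]\le id\kappa.$$

*Proof.* Let $P$ be the union of their paths. For an active $n\in\mathcal N_h$, let $n'$ be the last node of $\mathrm{Path}(n)$ in $P$. The conditional probability that $n\in Z$ is $\bar w_n/\bar w_{n'}$, so $n$ contributes $a_n/\bar w_{n'}$ to the expectation.

Charge this contribution to the highest node $n''\in\mathrm{Path}(n')$ with $\bar w_{n''}=\bar w_{n'}$. On the path of an active node, $\bar w$ is nonincreasing and takes at most $d$ values. So at most $id$ nodes are charged, and each receives at most $a(\mathcal N_h(n''))/\bar w_{n''}\le\kappa$. ∎

#### A.3.1 The Tokens Fit in the Beam

Fix $h<H$, and let $a$ be $\bar w$ restricted to level $h$. Then $Y=|Z\cap\mathcal N_h|$. For an active $n$ above level $h$, Eq. (2) and $w_n\ge\delta$ give

$$\bar w(\mathcal N_h(n))\le2(kw_n+\delta)\le4k\bar w_n.$$

Thus Lemma 1 applies with $\kappa=4k$, and $\mathbb EY\le\kappa$.

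Expanding $Y^i$ as a sum over $i$-tuples of nodes gives $\mathbb EY^{i+1}\le id\kappa\,\mathbb EY^i$. Conditioning on an active leaf $j\in Z$ adds one node to each tuple. By induction, for $i\ge1$,

$$\mathbb EY^i\le\kappa(i-1)!\,(d\kappa)^{i-1},\qquad\mathbb E[Y^i\mid j\in Z]\le i!\,(d\kappa)^i.$$

For $\vartheta=1/(2d\kappa)$, summing the exponential series yields

$$\mathbb E\exp(\vartheta Y)\le1+\frac{\ln2}{d}\le2^{1/d},\qquad\mathbb E[\exp(\vartheta Y)\mid j\in Z]\le2.$$

Let $\mathcal E$ be the event that more than $K$ nodes carry tokens at some level $h<H$. We have $\vartheta K=2\lambda$ and $T=d\lambda$. Independence of the tokens, Markov's inequality and a union bound over levels give

$$\Pr(\mathcal E\mid j\in Z_t)\le H\cdot2\cdot2^\lambda\exp(-2\lambda)\le2H\exp(-\lambda).$$

Sum over $t$, using $\bar w_j\le2w_j$, $T\le2H\lambda$ and $\lambda\le\exp(\lambda/2)$:

$$\Pr(j\in S,\ \mathcal E)\le8H^2\exp(-\lambda/2)\,w_j\le\frac\epsilon2w_j.\tag{A.1}$$

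#### A.3.2 The Tokens Reach Enough Distinct Leaves

We claim that every set $A$ of leaves satisfies

$$\mathbb E\min\{m,|S\cap A|\}\ge(1-\epsilon/2)\,w(A)-\delta.\tag{A.2}$$

Let $F$ be the heavy leaves in $A$. They have $\bar w=1$ along their paths, so $F\subseteq S$. If $|F|\ge m$, the claim follows from $w(A)\le m+\delta$, which is a consequence of Eq. (2) at the root.

Otherwise put $q=m-|F|$. Distribute mass $\phi_q(o)$ downward from the root, giving each node $n$ at most $\phi_q(n)$. This is possible by the recursion defining $\phi_q$. The resulting leaf masses $v$ are supported on $\mathcal J$ and satisfy

$$v_j\le w_j,\qquad v_j\le1/2,\qquad v(\mathcal L(n))\le qw_n,\qquad v(\mathcal J)=\phi_q(o).$$

Let $\nu=v(A)/q\in[0,1]$. By Eq. (3),

$$q\nu\ge w(A\cap\mathcal J)-\big(w(\mathcal J)-\phi_q(o)\big)\ge w(A)-|F|-\delta.\tag{A.3}$$

Let $X_t$ count the leaves of $A\cap\mathcal J$ reached by the first $t$ tokens, and put $\xi_t=\min\{X_t,q\}/q$. Condition on these tokens and suppose $X_t<q$. Apply Lemma 1 to token $t+1$, with $\kappa=q$ and with $a$ equal to $v$ restricted to the unreached leaves of $A$. The corresponding $Y$ satisfies

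$$Y\le X_{t+1}-X_t,\qquad\mathbb EY\ge q\nu-X_t/2,\qquad\mathbb EY^2\le dq\,\mathbb EY.$$

These follow from $v_j\le\bar w_j$, from $v_j\le1/2$, and from Lemma 1 with $i=1$, respectively. Since

$$\min\{Y,q\}\ge\frac1d\min\{Y,dq\}\ge\frac1d\Big(Y-\frac{Y^2}{4dq}\Big),$$

we have $\mathbb E\min\{Y,q\}\ge\frac3{4d}\mathbb EY$. Also,

$$\xi_{t+1}-\xi_t\ge\frac{\min\{Y,q-X_t\}}q\ge(1-\xi_t)\frac{\min\{Y,q\}}q.$$

Therefore

$$\mathbb E[\xi_{t+1}-\xi_t\mid Z_1,\dots,Z_t]\ge\frac3{4d}(1-\xi_t)\Big(\nu-\frac{\xi_t}2\Big)\ge\frac3{8d}(\nu-\xi_t).$$

The last step uses the identity

$$2(1-\xi)(\nu-\xi/2)-(\nu-\xi)=(\nu-\xi)^2+\nu(1-\nu).$$

The bound on the expected increment also holds when $X_t\ge q$, because its right side is then nonpositive. Iterating from $\xi_0=0$ gives

$$\nu-\mathbb E\xi_T\le\Big(1-\frac3{8d}\Big)^T\nu\le\exp(-3\lambda/8)\,\nu\le\frac\epsilon2\nu.$$

Finally, $\min\{m,|S\cap A|\}=|F|+q\xi_T$. Together with Eq. (A.3), this proves Eq. (A.2).

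#### A.3.3 Combining the Two Bounds

Outside $\mathcal E$, induction on the level shows that the beam keeps every internal node carrying a token. Every leaf of $S$ is therefore scored. For $A_\tau=\{j:\mu_j>\tau\}$, the output then contains at least $\min\{m,|S\cap A_\tau|\}$ members of $A_\tau$. By Eq. (A.1) and Eq. (A.2),

$$\mathbb E|\hat{\mathcal I}\cap A_\tau|\ge\mathbb E\min\{m,|S\cap A_\tau|\}-\sum_{j\in A_\tau}\Pr(j\in S,\mathcal E)\ge(1-\epsilon)w(A_\tau)-\delta.$$

Integrating over $\tau\in[0,1]$ proves the proposition. ∎

### A.4 Proof of Proposition 3

We use $e_n\le e_{\beta(n)}$ for all nodes, and $u_n\ge w_n=u_{\beta(n)}$ for active nodes. A level that has passed Eq. (2) has total weight at most $2k$, so it has at most $2k/\delta$ active nodes.

*Case 1.* The node $n$ is active, since it has an active descendant. Eq. (1) gives $e(Q)\le k_he_n\le k_he_{\beta(n)}$, so $\Lambda(e)\ge1\ge\sum_jr_je_j$. The violation gives $k_hu_{\beta(n)}-u(Q)<-\delta$, so $\Lambda(u)<0$. Level $h-1$ has at most $2k/\delta$ active nodes, so $|Q|\le2bk/\delta$. Hence $\sum_n|c_n|\le(k+2bk/\delta)/\delta\le G$.

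*Case 2.* If $e_{\beta(n)}=1$ for some $n\in\mathcal A$, the bracket in Eq. (6) at $e$ is at least $|F|+q-m=0$. Otherwise $e(Q)=0$, and the bracket is $|F|-e(F)\ge0$. Thus $\Lambda(e)\ge1$. At $u$, the bracket is at most

$$|F|+qw(\mathcal A)-w(F)-w(Q)=|F|+\phi_q(o)-w(F)-w(\mathcal J)<-\delta,$$

so $\Lambda(u)<0$. All levels have passed Eq. (2), so $|F\cup Q|\le2k/\delta$ and

$$q|\mathcal A|\delta\le qw(\mathcal A)\le\phi_q(o)\le w(\mathcal J)\le2k.$$

Hence $\sum_n|c_n|\le4k/\delta^2\le G$.

*Case 3.* The three claims follow from $e_{\beta(j)}\ge e_j$, from $u_{\beta(j)}\le w_j+\delta$, and from $\sum_jr_j\le1$. ∎

### A.5 Proof of Theorem 2

**The general bound.** For a level-wise function $u$, define

$$V(u)=\mathbb E_{\mathbf x}\Big[\mathbb I(u\text{ admissible})\sum_j\mu_jw_j\Big].$$

Admissibility and $w$ do not depend on $\mathbf y$, and $u^t$ is independent of the $t$-th instance. Proposition 3 therefore gives $\mathbb E\Lambda_t(e)\ge U_k(g)$ and $\mathbb E\Lambda_t(u^t)\le\mathbb EV(u^t)+\delta$. Consequently,

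$$\frac1N\sum_t\mathbb EV(u^t)\ge U_k(g)-\delta-\Delta(g).\tag{A.4}$$

Utility is nonnegative on inadmissible observations. So by Proposition 2, token search with $u$ has expected utility at least $(1-\epsilon)V(u)-\delta$. This proves Eq. (8).

**The leaf scorer.** The set of scored leaves does not depend on the leaf scorer. Let $I$ and $\hat I$ be its top $m$ members under $\mu$ and $\hat\mu$. Since $\hat\mu(\hat I)\ge\hat\mu(I)$,

$$\mu(I)-\mu(\hat I)\le\sum_{j\in I\triangle\hat I}|\hat\mu_j-\mu_j|.$$

There are at most $2m$ terms. The Cauchy–Schwarz and Jensen inequalities give the stated loss.

**Part (a).** We use the standard online gradient bound (Zinkevich, 2003). If $\|a_t\|\le B$, $\theta_1=0$ and $\theta_{t+1}=\theta_t+\frac R{B\sqrt N}a_t$, then telescoping $\|\theta_t-\theta^*\|^2$ gives

$$\sum_{t=1}^N\langle a_t,\theta^*-\theta_t\rangle\le RB\sqrt N\qquad\text{whenever }\|\theta^*\|\le R.\tag{A.5}$$

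The function $\theta\mapsto\Lambda_t(u_\theta)$ is affine, and its gradient has norm at most $G$ by Proposition 3. Apply Eq. (A.5) with $B=G$, and use

$$|\Lambda_t(e)-\Lambda_t(u_{\theta^*})|\le G\max_{n\ne o}|u_{\theta^*}(\mathbf x_h,n)-e_n|.$$

**Part (b).** Let $\mathbf f(\mathbf x_h,n)$ be distinct standard basis vectors. Every beam indicator is represented exactly by some $\theta^*$ with $\|\theta^*\|^2\le kH|\mathcal X|=:R^2$. Part (a) gives $\Delta(g)\le\delta$ for all $g$.

Estimate $\mu(\mathbf x)$ by its empirical mean on $N$ fresh instances, using zero for unseen observations. If $\mathbf x$ appears $N_{\mathbf x}$ times, the expected squared error summed over all leaves is at most $2/(N_{\mathbf x}+1)$, because $\sum_jr_j^2\le1$. For a binomial count, $\mathbb E[1/(N_{\mathbf x}+1)]\le1/((N+1)p(\mathbf x))$. The overall squared error is thus at most $2|\mathcal X|/N$. The resulting loss is at most $\sqrt{4m|\mathcal X|/N}\le\delta$. Taking the supremum over $g$ in Eq. (8) proves the guarantee. The running time follows from Sec. A.7.

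**Part (c).** Work in the Hilbert space of level-wise functions on non-root nodes, with $\|v\|^2=\mathbb E\sum_nv(\mathbf x_h,n)^2$. Then $\|e\|\le R$. Let $\bar c^t(\mathbf x_h,n)=\mathbb E[c_n\mid\mathbf x_h]$ for the pseudo targets of $u^t$. By Jensen's inequality and Proposition 3, $\|\bar c^t\|\le G$. Both $e_n$ and $u_n^t$ are functions of $\mathbf x_h$, so

$$\mathbb E[\Lambda_t(e)-\Lambda_t(u^t)\mid u^t]=\langle\bar c^t,e-u^t\rangle.$$

The assumption states that $\|\hat c^t-\bar c^t\|\le\zeta:=\delta/(4R\sqrt N)$. Hence $\|\hat c^t\|\le2G$ and $\|e-u^t\|\le2R\sqrt N$. Eq. (A.5) with $B=2G$ gives

$$\Delta(g)\le\frac{2RG}{\sqrt N}+2\zeta R\sqrt N\le\delta.\qquad∎$$

### A.6 Proof of Proposition 4

Put $\tau=(k+\delta)/(K+1)<1$, and let $u$ be admissible. By Eq. (2), each level has at most $K$ nodes with $w_n>\tau$. Their ancestors have the same property, so every leaf with $w_j>\tau$ is scored.

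The vector with entries $w_j\mathbb I(w_j>\tau)$ lies in $[0,1]^M$ and has sum at most $m+\delta$. Therefore

$$\mu(\hat{\mathcal I})\ge\sum_j\mu_jw_j\mathbb I(w_j>\tau)-\delta\ge\frac{\sum_j\mu_jw_j-\tau}{1-\tau}-\delta.$$

The second step uses $w\,\mathbb I(w>\tau)\ge(w-\tau)/(1-\tau)$ on $[0,1]$ and $\sum_j\mu_j\le1$. Utility is nonnegative on inadmissible observations, so

$$1-U_K\le\frac{1-V(u)}{1-\tau}+\delta.$$

Averaging over the iterates and applying Eq. (A.4) completes the proof. ∎

### A.7 Computational Complexity of Algorithm 1

A level is expanded only after it has passed Eq. (2), so it has at most $2k/\delta$ active nodes. Evaluating their children takes $O(Hbk/\delta)$ scorer calls in total. Case 3 also evaluates the paths of the relevant targets, which takes at most $H|\mathcal I_{\mathbf x}|$ calls.

For each $h$, one upward pass over the active nodes checks Eq. (2). For Eq. (3), it suffices to check, for each size below $m$, the set $F$ of heavy leaves with the largest weights. Each size needs one upward pass to compute $\phi_q$. The pseudo targets therefore take $O\big(H(H+b+m)k/\delta+H|\mathcal I_{\mathbf x}|\big)$ further arithmetic operations.

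Token search scores at most $bK$ nodes per level. Each needs one scorer call and at most one binomial draw, so testing takes $O(HbK)$ such operations.
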